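# Real Delays Give Graded Connectionist Models the Power of Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what noise-free continuous-time tanh networks with transmission delays can compute in polynomial time. Uniform families with polynomially bounded size and parameters, and time constants at least 1, decide exactly $\mathrm{P}^{\#\mathrm{P}}$. Non-uniform families with real parameters decide exactly $\mathrm{P}^{\#\mathrm{P}}/\mathrm{poly}$. Delays in $[1,2]$ suffice if constant currents may be switched on at prescribed integer times. In the non-uniform case these delays may even be drawn at random, provided the weights are chosen afterwards. If the delays take only a bounded number of values, or are multiples of one inverse-polynomial period, the two classes fall to $\mathrm{P}$ and $\mathrm{P}/\mathrm{poly}$. Thus, unless the polynomial hierarchy collapses, real delays give graded neurons a superpolynomial advantage over conventional models. Our upper bound applies to polynomial delay differential equations with bounded solutions in general. Our constructions use exponentially small signals.

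## 1 Introduction

In 1988 Hong and Tan [1] asked whether connectionist models obey the similarity principle, which says that computation models simulate one another with polynomially related resources. They considered binary neurons with arbitrary real weights, and then an asynchronous model in which every nerve also has an arbitrary real delay. A gap theorem allowed them to replace the real numbers by short integers. They concluded that asynchronism is of no help against NP-hardness.

Later work pointed the same way for neurons with continuous states. Siegelmann and Sontag [2] proved that their discrete-time analog networks decide exactly $\mathrm{P}/\mathrm{poly}$ in polynomial time. Vergis, Steiglitz and Dickinson [3] had proposed that every analog computer can be simulated digitally at polynomial cost. Bournez, Graça and Pouly [4] established a form of this thesis: polynomial ordinary differential equations with trajectories of polynomial length characterize $\mathrm{P}$.

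So real delays are harmless for binary neurons, and smooth dynamics is harmless without delays. A standard connectionist model has both. It is Hopfield's network of graded neurons [5] with transmission delays, as studied by Marcus and Westervelt [6]. Does the similarity principle hold for this model?

The answer is no, unless $\mathrm{P}^{\#\mathrm{P}}\subseteq\mathrm{P}/\mathrm{poly}$, which would collapse the polynomial hierarchy [7]. We prove that polynomial-size networks of this kind decide, in polynomial time, exactly what a conventional machine decides with a counting oracle. In particular they solve NP-complete problems, although their potentials, rates of change and trajectory lengths are polynomially bounded. The delays are responsible: synchronous networks with the same neurons and the same precision gain nothing. Moreover, random delays will do, if the weights are fitted to them.

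The closest earlier idea is the optical device of Oltean and Muntean [8], in which the arrival times of a pulse represent subset sums. It needs exponentially long cables or exponentially fast sources and detectors. Our neurons have no fast response, and each of them smears a pulse over a whole unit of time. The main work in our construction is to undo this smearing and to read the result with the same slow neurons. The $\#\mathrm{P}$-hardness of the volume of a knapsack polytope [9] is a related phenomenon. Friedman [10] and Kawamura [11] proved that integration and Lipschitz differential equations can be $\#\mathrm{P}$-hard and PSPACE-hard, respectively. There the difficulty is built into a specially constructed right-hand side, whereas our only nonlinearity is $\tanh$. Toker and Özbay [12] proved NP-hardness for robust stability of delay systems, a question that quantifies over the delays. We know of no earlier exact characterization of what smooth delay systems compute in polynomial time.

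We borrow three classical tools: the relation between divided differences and splines [13], the expansion of a solution in trees [14], and the fact that random subset sums approximate a target exponentially well [15].

We use the following terminology. A function is in $\#\mathrm{P}$ if it counts the accepting paths of a nondeterministic polynomial-time machine. The class $\mathrm{P}^{\#\mathrm{P}}$ is polynomial time with an oracle for such a function, and "/poly" adds polynomially many advice bits for each input length. Networks represent true and false by $1$ and $-1$.

## 2 Graded Connectionist Models

A *graded network* has $N$ neurons. The potential $u_j$ of the $j$th neuron is $0$ for $t\le 0$, and afterwards satisfies

$$\tau_j u_j'(t)=-u_j(t)+\sum_{i=1}^N w_{ij}\tanh u_i(t-d_{ij})+I_j\,\mathbf 1[t\ge o_j]. \tag{1}$$

We call $\tanh u_j$ its *output*. If $w_{ij}\neq0$, there is a *nerve* from $i$ to $j$, with weight $w_{ij}$ and delay $d_{ij}\ge0$. The time constant $\tau_j$ is at least 1. The current $I_j$ is switched on at the *onset* $o_j$, a nonnegative integer.

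Let $W\ge1$ bound $|I_j|+\sum_i|w_{ij}|$ for all $j$. Then $|u_j|\le W$ and $|u_j'|\le 2W$.

An input $x\in\{-1,1\}^n$ is presented by multiplying the currents of the first $n$ neurons by $x_1,\dots,x_n$. Nothing else depends on $x$. The answer is read from a designated neuron at a designated integer time $T$. Its potential must be at least $1$ for acceptance and at most $-1$ for rejection.

A family with one network for each $n$ is *polynomial* if $N,W,T$, the delays and the time constants are bounded by a polynomial in $n$. It is *uniform* if its parameters are rational and the $n$th network can be printed in time polynomial in $n$.

**Theorem 1** *Uniform polynomial families of graded networks decide exactly the languages in $\mathrm{P}^{\#\mathrm{P}}$. Polynomial families with arbitrary real parameters decide exactly those in $\mathrm{P}^{\#\mathrm{P}}/\mathrm{poly}$. Both statements remain true if all time constants are 1 or 100 and either one of the following restrictions is imposed:*

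1. *all delays lie in $[1,2]$;*
2. *all onsets are 0 and all delays are at least 1.*

Call a family *synchronous* if the delays of its $n$th network are multiples of $1/Q$ for an integer $Q\le\mathrm{poly}(n)$. Say that it has *few delays* if each network uses at most $k$ different delays, where $k$ does not depend on $n$.

**Theorem 2** *Polynomial families that are synchronous, or have few delays, decide exactly $\mathrm{P}$ in the uniform case and exactly $\mathrm{P}/\mathrm{poly}$ with arbitrary real parameters.*

The difference does not come from information hidden in infinitely long parameters. The following estimate, proved in the appendix, shows that polynomially many bits always suffice.

**Lemma 1** *Suppose two networks have the same neurons, onsets and bound $W$, and their other parameters differ by at most $\xi$. Then up to time $T$ their potentials differ by at most $\xi T(N+5W^2)e^{(W+1)T}$.*

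Section 3 proves the upper bounds of both theorems, and Section 4 proves the lower bounds.

## 3 Polynomial Delay Model

We prove the upper bounds for a more general model. A *polynomial delay system* of degree $D$ has equations

$$z_j'(t)=\sum_{\mu\in\mathcal M_j}c_\mu\prod_{l=1}^{D}z_{i(\mu,l)}(t-d_{\mu,l}),\qquad \sum_{\mu\in\mathcal M_j}|c_\mu|\le C, \tag{2}$$

for $t>0$. Here $C\ge1$, the delays are nonnegative, and $z_j$ is a given constant for $t\le0$. Some further components are *prescribed*: they are given right-continuous step functions whose jumps occur at nonnegative integers. One of these is the constant 1, which allows monomials of lower degree. All data are rational.

**Theorem 3** *Suppose all components of a polynomial delay system stay in $[-1,1]$ up to the integer time $T$. With a $\#\mathrm{P}$ oracle, $z(T)$ can be computed to within $2^{-p}$ in time polynomial in $C,D,T,p$ and the length of the data.*

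*No oracle is needed if the number of different delays is bounded by a constant. Nor is one needed if all delays are multiples of $1/Q$, in which case the time is also polynomial in $Q$.*

A direct expansion of the solution in iterated integrals is guaranteed to converge only for a short time. Restarting it at every step would nest one counting problem inside another. Instead, we record the solution at polynomially many grid points. Relative to these values, a single expansion converges over the entire past.

**The expansion.** Let $h$ be the largest power of 2 with $h\le1/(16CD)$, and write $[t]=h\lfloor t/h\rfloor$. Define a $D$-linear operator by

$$A(y^1,\dots,y^D)_j(t)=\int_{[t]}^{t}\sum_{\mu\in\mathcal M_j}c_\mu\prod_{l=1}^D y^l_{i(\mu,l)}(s-d_{\mu,l})\,ds .$$

Its value is taken to be 0 for $t<0$ and for prescribed components. Its norm with respect to the supremum norm is at most $hC$.

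Let $v$ be constant on each interval $[kh,(k+1)h)$, and let it agree with $z$ for $t\le 0$ and on the prescribed components. Assume $\|v\|\le1+1/D$. Put

$$y^{(0)}=v,\qquad y^{(m)}=\sum_{m_1+\dots+m_D=m-1}A\big(y^{(m_1)},\dots,y^{(m_D)}\big). \tag{3}$$

The numbers $S_m=\sum_{k\le m}2^k\|y^{(k)}\|$ satisfy

$$S_m\le 1+1/D+2hC\,S_{m-1}^D .$$

Since $(1+2/D)^D<8$, induction gives $S_m\le1+2/D$. Therefore $y=\sum_m y^{(m)}$ converges and has norm at most $1+2/D$. The terms after the $M$th contribute at most $3\cdot2^{-M}$.

Summing (3) gives $y=v+A(y,\dots,y)$. Thus $y$ equals $v$ at the grid points and solves (2) between them. Its values before time $kh$ depend only on the values of $v$ before time $kh$.

**The algorithm.** For $k=1,\dots,T/h$ in turn, and for each component that is not prescribed, compute the left limit $y_j(kh-)$ to within $\gamma$. Take the result, a dyadic number with $O(\log(1/\gamma))$ bits, as $v_j(kh)$.

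These components of $y$ then jump by at most $\gamma$ at each grid point. The right-hand side of (2) has Lipschitz constant at most $8CD$ on the cube of radius $1+2/D$. By Gronwall's inequality,

$$|y(t)-z(t)|\le (T\gamma/h)\,e^{8CDT}$$

up to and including the newest grid point. Choose $\gamma$ so that this is at most $\min(2^{-p},1/D)$. The assumption on $\|v\|$ is then preserved at every step, and $v(T)$ is the desired answer. Both $\log(1/\gamma)$ and the required truncation order $M$ are polynomial.

**Evaluation with an oracle.** Unfolding (3) writes $y_j^{(m)}(t)$, for $1\le m\le M$, as a sum over ordered $D$-ary trees with $m$ inner nodes. Every node $e$ belongs to a component $i(e)$, and an inner node is labelled by a monomial $\mu(e)$ of that component. Its children correspond to the factors of the monomial.

Give each inner node a variable $s_e\in[0,T]$. Put $t_e=t$ at the root. At any other node, let $t_e$ be the parent's variable minus the delay of the corresponding factor. The tree contributes the integral over $[0,T]^m$ of

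$$\prod_{e\text{ inner}}c_{\mu(e)}\,\mathbf 1\big[\,[t_e]\le s_e<t_e\,\big]\prod_{e\text{ leaf}}v_{i(e)}(t_e).$$

For the left limit at $kh$, the interval at the root is $[(k-1)h,kh)$.

This integrand is bounded by $C^m2^{Dm}$. It is locally constant outside polynomially many hyperplanes, each of the form $s_e=\text{const}$ or $s_e-s_{e'}=\text{const}$. Each hyperplane meets a fraction $O(2^{-q})$ of the cubes in a grid of mesh $2^{-q}$. There are $2^{\mathrm{poly}}$ labelled trees. Hence replacing all integrals by Riemann sums causes a total error of at most $2^{\mathrm{poly}-q}$, and a polynomial $q$ suffices.

The result is a sum of exponentially many rationals with a common denominator, each computable in polynomial time from its index. The sums of the positive and of the negative numerators are $\#\mathrm{P}$ functions. This proves the first statement of Theorem 3.

**Evaluation without an oracle.** Let $\Sigma_m$ be the set of sums of at most $m$ delays, with repetition allowed. By induction, $y^{(m)}$ is piecewise polynomial of degree at most $m$, with breakpoints in $h\mathbb Z+\Sigma_m$. If there are $k$ different delays, then $|\Sigma_M|\le(M+1)^k$. If the delays are multiples of $1/Q$, all breakpoints are multiples of $h/Q$. In either case there are polynomially many pieces in $[0,T]$.

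We can therefore evaluate (3) exactly, piece by piece. The sum over $m_1,\dots,m_D$ is obtained by multiplying truncated generating series, one factor at a time.

The numbers remain short. Let $Q_0$ be a common denominator of the data, of $h$ and of the values of $v$. In the variable $Q_0t$, all breakpoints are integers. By induction, the coefficients of $y^{(m)}$ have denominators dividing $Q_0^{(D+1)m+1}(M!)^m$. Each piece is bounded by 3 on an interval of length at least 1 inside $[0,Q_0T]$, so interpolation bounds its coefficients by $2^{\mathrm{poly}}$. This completes the proof of Theorem 3. ∎

To apply the theorem to (1), use the variables $u_j/W$ and $Y_j=\tanh u_j$. Since $Y_j'=(1-Y_j^2)u_j'$, they form a system of degree 3 with $C=O(W)$, and they stay in $[-1,1]$. This gives the uniform upper bounds of Theorems 1 and 2.

For real parameters, first round the network by Lemma 1 so that the final potential changes by less than $1/4$, and supply the rounded network as advice. For Theorem 2, keep zero weights and synchronous delays unchanged, and round equal delays equally.

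## 4 Asynchronous Graded Model

We now build networks that count. Delays lie in $[1,2]$. Unless stated otherwise, time constants are 1, and currents and onsets are 0.

### 4.1 Counting as a comparison of energies

The gate $\mathrm{COUNT}_r$ receives $r$-bit nonnegative integers $a_1,\dots,a_r,b,c$. It answers whether more than $c$ sets $S\subseteq\{1,\dots,r\}$ satisfy $\sum_{i\in S}a_i=b$.

Binary search with this gate finds the number of such sets, and that number is $\#\mathrm{P}$-hard. Indeed, counting perfect matchings is $\#\mathrm{P}$-complete [16]. In a graph with $e$ edges and numbered vertices, give edge $uv$ the number $(e+1)^u+(e+1)^v$, and put $b=\sum_v(e+1)^v$. There are no carries, so the solutions are exactly the perfect matchings. Padding the list with zeros multiplies their number by a known power of 2.

Consequently every language in $\mathrm{P}^{\#\mathrm{P}}$ has uniform polynomial-size circuits made of constants, negations, three-input majority gates and $\mathrm{COUNT}_r$ gates, with one value $r=\mathrm{poly}(n)$. Every language in $\mathrm{P}^{\#\mathrm{P}}/\mathrm{poly}$ has non-uniform circuits of this kind.

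Let $\sigma\in\{-1,1\}$ be the correct answer of a gate. Define

$$P(\zeta)=\prod_{i=1}^r(1+\zeta^{a_i}),\qquad F_+=P-c\,\zeta^b,\qquad F_-=P-(c+1)\zeta^b .$$

Write $\|F\|^2$ for the sum of the squared coefficients of $F$. If $P_b$ is the coefficient of $\zeta^b$ in $P$, then $\|F_+\|^2-\|F_-\|^2=2(P_b-c)-1$. Hence

$$\sigma\big(\|F_+\|^2-\|F_-\|^2\big)\ge1. \tag{4}$$

For an integer $a$ with binary digits $a^{(k)}$, we have

$$\zeta^a=\prod_k\Big((1-a^{(k)})+a^{(k)}\zeta^{2^k}\Big),\qquad a=\sum_k a^{(k)}(1+1)^k .$$

Thus $F_+$ and $F_-$ have formulas of polynomial size whose leaves are $\pm1$, powers of $\zeta$, and literals in the input bits. Replace sums by parallel connections and products by series connections, and pad short paths. We obtain a layered directed multigraph with one source and two sinks, named $+$ and $-$, in the last layer.

Each edge has a sign, a nonnegative integer exponent, and possibly a literal. Call it *open* unless it has a false literal. Then

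$$F_\pm=\sum_{\pi}\operatorname{sgn}(\pi)\,\zeta^{a(\pi)}. \tag{5}$$

Here $\pi$ runs over the open paths from the source to sink $\pm$, $\operatorname{sgn}(\pi)$ is the product of the signs, and $a(\pi)$ is the sum of the exponents. The graph depends only on $r$. Fix an integer $Z=2^{\mathrm{poly}(r)}$ that bounds the number of paths and every $a(\pi)$.

### 4.2 Digital neurons

Let $B\ge8$ be an integer, fixed in Section 4.4. A neuron is *settled at* $y\in\{-1,1\}$ from time $t_0$ if $y\,u(t)\ge B$ for all $t\ge t_0$. Its output is then within $2e^{-2B}$ of $y$. An input neuron with current $2Bx_j$ is settled from time 1.

A *majority neuron* receives $4B$ times the sum of three signals with values in $[-1,1]$. Each signal is a constant or an affine function of a neuron's output. The constant terms go into the current. Call a signal *high* if it is at least $7/8$.

If two of the signals are high on $[t,t']$, the total input is at least $3B$ on $[t+2,t']$, whatever the delays. Since $u\ge-12B$ always and $3B-15Be^{-3}>B$, we get

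$$u\ge B\quad\text{on }[t+5,t']. \tag{6}$$

The symmetric statement holds for negative signals. So a majority neuron settles five time units after its inputs. Negation is a change of sign in a weight. With all delays equal to 1, this simulates every Boolean circuit and completes the proof of Theorem 2.

### 4.3 The filter

Put three new layers of edges in front of the graph of Section 4.1. Each is a bundle of parallel edges between two single vertices. Let $m$ be the total number of layers of edges, and set

$$\lambda=\frac1{100},\qquad h=\frac1{20Z^3}.$$

Choose an even integer $R\ge4$, polynomial in $r$, such that the numbers

$$g=2^{-R/2},\qquad L=mR+1,\qquad \varepsilon=(3L+1)g$$

satisfy $4m\varepsilon\le h^2$. Put $\theta=3R/2$.

Make each vertex a neuron. Replace each edge by a *link*, a chain of $R$ nerves through $R-1$ new relay neurons. The first nerve carries the *weight of the link*, and the others have weight 1. We call this network the *filter*. Its first neuron is the *trigger*, and its two sinks are the *detectors*. Every path from the trigger to a detector contains exactly $L$ neurons.

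Each link has a *nominal delay*, equal to $\theta$ plus the offset in the following table. All offsets lie in $[0,1/8]$. An assignment of delays in $[1,2]$ to the nerves is *admissible* if the total delay of every link is within $g$ of its nominal delay. Fix any admissible assignment, and choose the weights according to the actual total delays.

| Links | Offsets | Actual delays | Weights |
|---|---|---|---|
| First bundle | $0,\ h$ | $\alpha_0,\ \alpha_1$ | $1,\ -1$ |
| Second bundle | $0,\ h$ | $\beta_0,\ \beta_1$ | $1,\ -e^{-\lambda(\beta_1-\beta_0)}$ |
| Third bundle, $0\le i\le L$ | $3gi$ | $\gamma_i$ | $\omega_i$ |
| Edge with exponent $a$ | $2ha$ | | its sign |

Here

$$\omega_i=\frac{g^L\,e^{-(\gamma_i-\theta)}}{\prod_{k\ne i}(\gamma_k-\gamma_i)} .$$

The $\gamma_i$ lie within $\varepsilon$ of $\theta$ and are at least $g$ apart. Thus all link weights have absolute value at most 2.

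If an edge has a literal, let $\ell$ be the delayed output of the digital neuron that holds its bit, negated if necessary. Give the first relay of the link the extra input $B(1-\ell)/2$, and give the second relay the extra input $-(1-\ell)/2$. For $\ell=1$, both vanish. For $\ell=-1$, the first relay saturates, and the second subtracts its nearly constant output. In the latter case we call the first relay *blocked*.

Give the detectors current $-1$. Give the trigger a small current $\eta$ with onset $t_1$.

We first study the *linear signals* $s_j$. They solve the equations of the filter after we replace $\tanh$ by the identity, delete the outputs of blocked relays, and delete all external inputs except the trigger current. In the next lemma, time is measured from $t_1$.

**Lemma 2** *The linear signals $s_\pm$ at the detectors vanish outside $[m\theta-1,m\theta+1]$ and satisfy $\int e^{\lambda t}s_\pm(t)\,dt=0$. With $\mu_0=g^L/(2\cdot L!)$,*

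$$\sigma\int e^{\lambda(t-m\theta)}\big(s_+(t)^2-s_-(t)^2\big)\,dt\ \ge\ \eta^2\mu_0^2\,h .$$

Proof. Put $\kappa=e^{-\lambda(\beta_1-\beta_0)}$, and let $t_\pi$ be the actual delay of a path $\pi$ in (5). The Laplace transform of $s_\pm$ is

$$\eta\;\frac{e^{-p\alpha_0}-e^{-p\alpha_1}}{p}\;\big(e^{-p\beta_0}-\kappa e^{-p\beta_1}\big)\;\frac{\sum_i\omega_ie^{-p\gamma_i}}{(p+1)^L}\;\sum_\pi\operatorname{sgn}(\pi)e^{-pt_\pi}.$$

The Hermite–Genocchi formula [13] gives a probability measure $\nu$ on $[\gamma_0,\gamma_L]$ such that every smooth $f$ satisfies

$$\sum_i\frac{f(\gamma_i)}{\prod_{k\ne i}(\gamma_i-\gamma_k)}=\frac1{L!}\int f^{(L)}\,d\nu .$$

Taking $f(\gamma)=e^{-(p+1)(\gamma-\theta)}$, we obtain

$$\frac{\sum_i\omega_ie^{-p\gamma_i}}{(p+1)^L}=\frac{g^L}{L!}\int e^{-p\gamma}e^{-(\gamma-\theta)}\,d\nu(\gamma)=\mu\int e^{-p\gamma}\,d\nu'(\gamma),$$

where $\mu\ge\mu_0$ and $\nu'$ is a probability measure on $[\theta-\varepsilon,\theta+\varepsilon]$. The third bundle has thus cancelled the smearing by all $L$ neurons, at the price of the factor $\mu$. It follows that $s_\pm=\eta\mu f_\pm$, where

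$$f_\pm(t)=\sum_\pi\operatorname{sgn}(\pi)\,\varphi(t-t_\pi),\qquad \varphi=\mathbf 1_{[\alpha_0,\alpha_1)}*(\delta_{\beta_0}-\kappa\delta_{\beta_1})*\nu' .$$

Here $\delta_\beta$ is the unit mass at $\beta$. The identity $e^{\lambda\beta_0}=\kappa e^{\lambda\beta_1}$ gives $\int e^{\lambda t}\varphi(t)\,dt=0$, and hence the same for $s_\pm$.

Let $\chi=\mathbf 1_{[0,h)}-\mathbf 1_{[h,2h)}$. The function $\varphi(t-t_\pi)$ is an average of functions $\mathbf 1_J-\kappa\mathbf 1_{J'}$. The endpoints of $J$ and $J'$ are within $m\varepsilon$ of those of the two intervals of $\chi(t-m\theta-2ha(\pi))$. Therefore $|\varphi|\le1$, and the $L^1$ distance between these two pulses is at most

$$4m\varepsilon+(1-\kappa)h\le2h^2 .$$

Define

$$G_\pm(t)=\sum_\pi\operatorname{sgn}(\pi)\,\chi(t-m\theta-2ha(\pi)).$$

Pulses with different exponents have disjoint supports, so (5) gives

$$\int G_\pm^2=2h\|F_\pm\|^2\le2hZ^2 .$$

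Both $f_\pm$ and $G_\pm$ are bounded by $Z$, and $\|f_\pm-G_\pm\|_1\le2Zh^2$. Both vanish unless $|t-m\theta|\le5hZ<1$, which proves the claim about the support. On that interval $|e^{\lambda(t-m\theta)}-1|\le hZ$. Hence

$$\Big|\int e^{\lambda(t-m\theta)}f_\pm^2-2h\|F_\pm\|^2\Big|\le 8Z^2h^2+2Z^3h^2\le \frac h2 .$$

Subtract the two estimates and use (4). ∎

### 4.4 Collecting the energy

Add a *collector* neuron with time constant $1/\lambda=100$. Let $d_\pm$ be the delays from the detectors to the collector. Give these nerves the weights $\pm e^{-\lambda d_\pm}$, and give the collector the current

$$-\big(e^{-\lambda d_+}-e^{-\lambda d_-}\big)\tanh(-1).$$

The detectors rest at potential $-1$, where

$$\tanh(-1+s)=\tanh(-1)+k_1s+k_2s^2+\text{remainder}. \tag{7}$$

Here $k_2=\tfrac12\tanh''(-1)>1/4$, and the remainder is at most $|s|^3/3$ in absolute value. The collector's current removes the constant term. Lemma 2 will remove the linear term.

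To compare the true network with this description, we use an estimate proved in the appendix.

**Lemma 3** *Consider an acyclic set of neurons in which every path has at most $k$ neurons. Suppose the delays are at most 2, the time constants lie in $[1,\tau]$, and the absolute weights entering any neuron from the set sum to at most $V$, where $V\ge1$. Let $u$ and $\tilde u$ solve its equations on an interval starting at $t_*$, with external inputs $J(t)$ and $\tilde J(t)$. Suppose $|u-\tilde u|\le M$ on $[t_*-2,t_*]$.*

1. *If $|J-\tilde J|\le\xi$, then $|u-\tilde u|\le(7V)^k\big(\xi+Me^{-(t-t_*)/(2\tau)}\big)$ on the interval.*
2. *If the weights within the set are nonnegative and $J\ge\tilde J$, then $\tilde u-u\le(7V)^kMe^{-(t-t_*)/(2\tau)}$ on the interval.*

Let $V$ be twice the number of links in the filter, and put $\Gamma=3(7V)^{4L+2}$. Choose an integer $q\ge4$ with

$$2^{q/2}\ge\Gamma,\qquad 2^{q/6}\ge\frac{1600}{\mu_0^2h}. \tag{8}$$

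The right-hand sides depend only on $r$, and their logarithms are polynomial in $r$. So $q$ can be taken polynomial. Now fix

$$\eta=2^{-q},\qquad B=2q,\qquad \rho=2^{-5q/2}.$$

Suppose the neurons holding the input of the gate are settled from the integer time $t_0$. Put $M=V+2B+2$. Choose the onset $t_1$, with $t_1-t_0$ polynomial, so that

$$Me^{-(t_1-t_0-2)/200}\le\eta^3 .$$

We return to absolute time and define comparison potentials. In the filter, let $\tilde u_j=s_j+B$ at a blocked relay, $\tilde u_j=s_j-1$ at a detector, and $\tilde u_j=s_j$ elsewhere. At the collector, let $\tilde u_C$ vanish up to time $t_1$ and satisfy

$$100\,\tilde u_C'=-\tilde u_C+\sum_\pm\pm e^{-\lambda d_\pm}\big(k_1s_\pm+k_2s_\pm^2\big)(t-d_\pm).$$

All linear signals satisfy $|s_j|\le\eta V^L\le1$. From time $t_0+2$ on, the comparison potentials solve the true equations up to three kinds of error.

- Replacing $\tanh s$ by $s$, or dropping the remainder in (7), changes an output by at most $\eta^3V^{3L}$.
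- The output of a blocked relay differs from 1 by at most $2e^{-2(B-1)}\le\eta^3$.
- The deviation of a literal from $\pm1$ changes an input by at most $Be^{-2B}\le\eta^3$.

Treat these errors as a change of the external inputs, of size at most $\xi=2V^{3L+1}\eta^3$. Apply Lemma 3(1) to the filter and collector, with $k=L+1$, $\tau=100$ and $t_*=t_0+2$. By (8),

$$|u_C(t)-\tilde u_C(t)|\le\Gamma\eta^3\le\rho\qquad(t\ge t_1). \tag{9}$$

By the integer time $t_2=t_1+m\theta+3$, all pulses have reached the collector. For $t\ge t_2$, solving its linear equation gives

$$\tilde u_C(t)=\lambda\sum_\pm\pm\int e^{-\lambda(t-t')}\big(k_1s_\pm(t')+k_2s_\pm(t')^2\big)\,dt' .$$

By Lemma 2, the terms with $k_1$ vanish, and

$$\sigma\tilde u_C(t)\ge\lambda k_2\,\eta^2\mu_0^2h\,e^{-\lambda(t-t_1-m\theta)} .$$

For $t\le t_2+21q+30$, the last factor is at least $e^{-0.21q-0.33}\ge\frac12\,2^{-q/3}$. The right-hand side is then at least $2^{-7q/3}\mu_0^2h/800$, which is at least $2\rho$ by (8). Together with (9), this proves

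$$\sigma u_C(t)\ge\rho\qquad\text{on }[t_2,\ t_2+21q+30]. \tag{10}$$

### 4.5 Amplifying and storing the answer

Attach to the collector a chain of $K=3q$ neurons, each driven by its predecessor with weight 4. Suppose $\sigma=1$. Put $\rho_0=\rho$ and $\rho_k=4\tanh\rho_{k-1}$. Since $4\tanh s\ge\min(2s,3)$ for $s\ge0$, we have

$$\rho_K\ge\min(2^K\rho,3)=3 .$$

The constants $\rho_1,\dots,\rho_K$ solve the equations of the chain with external input $4\tanh\rho$ at its first neuron. By (10), we may apply Lemma 3(2) with $V=4$, $\tau=1$, $M=8$ and $t_*=t_2+2$. Until time $t_2+7K+30$, the last potential is at least

$$3-8\cdot28^K e^{-(t-t_2-2)/2}.$$

This is at least 2 from time $t_3=t_2+7K+7$ on. So the output $U$ of the chain is high on $[t_3,t_3+23]$. If $\sigma=-1$, the same holds for $-U$.

It remains to store this value. Add a clock neuron with no incoming nerves, current 4 and onset $t_4=t_3+15$. Let $E$ be twice its output minus 1. Then $E=-1$ up to time $t_4$, and $E$ is high from time $t_4+1$. Add three majority neurons with outputs

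$$X=\mathrm{MAJ}(U,E,1),\qquad X'=\mathrm{MAJ}(U,-E,-1),\qquad Y=\mathrm{MAJ}(X,X',Y).$$

Suppose $\sigma=1$. By (6), $X$ is high on $[t_3+5,t_3+23]$ because of $U$, and on $[t_4+6,\infty)$ because of $E$. These intervals overlap. Also $X'$ is high on $[t_3+5,t_4]$. Hence the potential of $Y$ is at least $B$ on $[t_3+10,t_4]$.

During the next unit of time, the delayed values of both $X$ and $Y$ are high. The input of $Y$ is therefore at least $3B$, and its potential stays at least $B$. By induction this holds forever. The case $\sigma=-1$ is symmetric, with $X$ and $X'$ exchanged. We have proved the following.

**Theorem 4** *For each $r$ there is a wiring diagram of polynomial size with the following property. For every admissible assignment of delays and every integer $t_0$, it can be given polynomially bounded weights and currents, and suitable onsets, so that it computes $\mathrm{COUNT}_r$: whenever its inputs are settled from time $t_0$, its output is settled at the correct answer from time $t_0+\mathrm{poly}(r)$.*

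Now we finish the proof of Theorem 1. Take a circuit from Section 4.1. Replace each majority gate by a majority neuron and each counting gate by the network of Theorem 4. Schedule the onsets in topological order. The total size and time are polynomial, and the final potential has absolute value at least $B$.

To obtain admissible delays, divide each nominal delay equally among the $R$ nerves of its link, and give all other nerves delay 1. The weights and currents can then be computed to any polynomial number of bits in polynomial time. Rounding them by Lemma 1 turns uniform circuits into a uniform family. This proves the theorem under restriction 1.

Only triggers and clocks have nonzero onsets, and they have no incoming nerves. Start each of them at time 0, and add its former onset to the delays of its outgoing nerves. Every other neuron receives exactly the same input as before. This proves the theorem under restriction 2. ∎

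In particular, the problem of Theorem 3 is $\#\mathrm{P}$-hard already for degree 3. It is therefore equivalent to $\#\mathrm{P}$ under polynomial-time Turing reductions.

## 5 Random Delay Model

The links of Section 4 have exponentially precise delays. Such links are already present in almost every large network, and the weights can select them.

**Theorem 5** *For every language in $\mathrm{P}^{\#\mathrm{P}}/\mathrm{poly}$ there are polynomials $N(n),W(n),T(n)$ with the following property. Draw the $N^2$ delays $d_{ij}$ independently and uniformly from $[1,2]$. With probability at least $1-2^{-n}$, there are weights and currents within the bound $W$ for which the network decides all inputs of length $n$ correctly at time $T$. The onsets, and the time constants in $\{1,100\}$, are fixed before the draw.*

The weights and currents depend on the delays. We do not claim that they can be found efficiently.

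Proof. Start with the wiring diagram constructed for the language in Section 4, and fix neurons for all roles except the relays. Nerves outside the links may have any delays in $[1,2]$. By Theorem 4, it suffices to find admissible links with disjoint sets of relays.

Between the endpoints of a link, reserve a *ladder* of $R/2$ diamonds in series, using fresh interior neurons. A diamond consists of two alternative routes of two nerves each. The ladder has $2^{R/2}=1/g$ routes, each of $R$ nerves. Let $X$ count those whose delay is within $g$ of the nominal delay.

The delay of one route has variance $R/12$. Its density is symmetric about $\theta$, unimodal, and at most 1. By Chebyshev's inequality, its distance from $\theta$ lies between $1/4$ and $\sqrt R$ with probability at least $11/12-1/2$. The density is therefore at least $1/(5\sqrt R)$ throughout $[\theta-\frac14,\theta+\frac14]$. This interval contains the target window, so

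$$\mathbb E X\ge\frac1g\cdot\frac{2g}{5\sqrt R}=\frac2{5\sqrt R}.$$

Of two different routes, the second has a nerve outside the first. Conditionally on all other delays, it hits the window with probability at most $2g$. Thus $\mathbb E X^2\le3\,\mathbb E X$, and

$$\Pr(X>0)\ge\frac{(\mathbb E X)^2}{\mathbb E X^2}\ge\frac1{8\sqrt R}.$$

If the diagram has $\Lambda$ links, reserve $8R(n+\Lambda)$ ladders for each. Different ladders share no nerve, so they are independent. The probability that some link has no suitable route is at most $\Lambda e^{-(n+\Lambda)}\le2^{-n}$.

Select one suitable route for every link, assign weights and currents as in Section 4, and set all remaining weights and currents to zero. ∎

## 6 Conclusion

For noise-free graded neurons, the gain from real delays in polynomial size and time is exactly a counting oracle. A network has a short description and a short trajectory, but its delays have exponentially many sums, and its signals can carry separate information at each of them. This is the point at which the argument of [1] ceases to apply. The recent history of a binary neuron with a time threshold is a short list of switching times, while that of a graded neuron is a function with exponentially many relevant pieces.

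These are theorems about a mathematical model. The number of different delays must grow with the input, the weights are precise to polynomially many bits, and the signals are exponentially small. We make no claim that a noisy brain or device can count in this way. Synchronous networks, however, are granted the same precision and remain within $\mathrm{P}/\mathrm{poly}$. So, unless the polynomial hierarchy collapses, polynomial bounds on size, gain, time, trajectory length and bits of precision do not by themselves make a smooth connectionist model similar to the conventional ones.

## 7 Appendix

**The Proof of Lemma 1**

Let $E(t)$ be the largest difference between corresponding potentials up to time $t$. Divide (1) by $\tau_j$ and compare the two right-hand sides.

Changing $1/\tau_j$ contributes at most $2W\xi$. Changing the weights and the current contributes at most $(N+1)\xi$. The potentials are $2W$-Lipschitz, so changing the delays contributes at most $2W^2\xi$. The difference between the potentials contributes at most $(W+1)E(t)$. Hence

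$$E(t)\le\xi T(N+5W^2)+(W+1)\int_0^tE(s)\,ds\qquad(t\le T),$$

and Gronwall's inequality gives the claim. ∎

**The Proof of Lemma 3**

Put $\psi(t)=\xi+Me^{-(t-t_*)/(2\tau)}$. For $0\le d\le2$ and $1\le\tau_j\le\tau$,

$$\psi(t-d)\le e\,\psi(t),\qquad \int_{t_*}^t\frac1{\tau_j}e^{-(t-s)/\tau_j}\psi(s)\,ds\le2\psi(t).$$

Let the depth of a neuron be the largest number of neurons on a path in the set that ends at it. We show by induction that a neuron of depth $i$ satisfies $|u_j-\tilde u_j|\le(7V)^i\psi$ from time $t_*-2$ to the end of the interval. Up to time $t_*$, this follows from the hypothesis.

After $t_*$, subtract the two equations and use variation of constants. The initial difference and the external inputs together contribute at most $\psi(t)$. Since $\tanh$ is 1-Lipschitz, the predecessors in the set contribute at most $2eV(7V)^{i-1}\psi(t)$. The inequality

$$1+2eV(7V)^{i-1}\le(7V)^i$$

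proves part 1.

For part 2, repeat the argument for the positive part of $\tilde u_j-u_j$, with $\xi=0$. Use the nonnegativity of the weights and the inequality $\tanh a-\tanh b\le\max(a-b,0)$. ∎
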